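# A short convergence proof for distributed optimization of multi-agent systems with delayed sampled-data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the sampled-data optimization algorithm of Yan, Yu and Xia (2018). The digraph is fixed, weight-balanced and strongly connected, and the local costs are strongly convex with globally Lipschitz gradients. Convergence to the minimizer is proved under a bound on the gradient gain and one scalar inequality linking the coupling gains, the graph, the sampling intervals and the delays. The proof consists of a polarization identity, one integration and one completed square. Our conditions follow from those of either theorem of Yan, Yu and Xia, so their synchronous and asynchronous results are both recovered in full. An example shows that our conditions are strictly weaker.

**Keywords:** Distributed optimization; Consensus; Sampled-data; Time-delay; Multi-agent system

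## 1. Introduction

In distributed optimization, each agent of a network knows one cost function, and the agents must agree on the minimizer of the sum by communicating with their neighbors [1]. On a digital network, the messages are sent at discrete instants and arrive late. A convergence analysis should therefore allow for both sampling and delay.

Continuous-time algorithms with integral feedback are analyzed on weight-balanced digraphs in [2,3], and [3] also treats periodic and event-triggered communication on undirected graphs. Delays are handled through linear matrix inequalities in [4], and through passivity and a scattering transformation in [5]. Related algorithms are studied by passivity under event-triggered communication in [6], and by dissipativity in the absence of delay in [7].

The closest work is that of Yan, Yu and Xia [8], who give explicit conditions for convergence when the samples are delayed. Their Theorem 1 concerns synchronous sampling and their Theorem 2 asynchronous sampling. Each proof passes to orthogonal coordinates, adds a double-integral functional to a quadratic function, expands the squared derivative of the state, and bounds the cross terms one at a time. We know of no other proof of these theorems.

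In this paper, both theorems are derived from one short argument, under the same assumptions on the graph and the costs. Two observations make this possible. Firstly, a polarization identity writes the part of the energy derivative that does not involve the graph as a signed sum of three squares. The costs enter only through the squared error after a gradient step, and that step is a contraction. Another of the squares is exactly the one needed to pay for the delay. Secondly, if disagreement is measured by the larger of its true and sampled values, one scalar controls both the dissipation and the speed of the agents. After integration, a single square remains to be completed. The argument needs no change of basis, no delay functional and no auxiliary parameter, and it does not distinguish between the two kinds of sampling.

The other ingredients are not new. Our quadratic function is twice the function $V_1$ of [8], written in the original coordinates, and a similar one appears in [3]. Treating a held sample as a delayed signal is the input delay approach [9]. Lemma 2 is a standard estimate of the input–output approach to delays [10,11], and is the integrated counterpart of the functional used in [8]. Everything we use is proved below.

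Section 2 contains two elementary lemmas and the model. Section 3 proves the convergence theorem and deduces the theorems of [8]. Section 4 compares the conditions on an example, and Section 5 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $\otimes$ is the Kronecker product, $\mathbf 1_N$ is the vector of $N$ ones, and $\mathrm{col}(\cdot)$ stacks vectors. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}(\cdot)$ and $\lambda_{\max}(\cdot)$.

## 2. Preliminaries and problem statement

### 2.1. Preliminaries

Consider a digraph on $N\ge2$ nodes with weights $a_{ij}\ge0$. Its Laplacian $L$ is given by $(L\xi)_i=\sum_j a_{ij}(\xi_i-\xi_j)$, so $L\mathbf 1_N=0$.

**Assumption 1.** The digraph is strongly connected and weight-balanced, the latter meaning $\mathbf 1_N^TL=0$.

Let the columns of $Q$ be an orthonormal basis of $\mathbf 1_N^\perp$, and put

$$H=Q^TLQ,\qquad \sigma=\tfrac12\lambda_{\min}(H+H^T),\qquad \ell=\sqrt{\lambda_{\max}(H^TH)}.$$

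Assumption 1 gives $L=QHQ^T$. It also gives $\sigma>0$, because $\xi^TL\xi=\frac12\sum_{i,j}a_{ij}(\xi_i-\xi_j)^2$ vanishes only for constant $\xi$.

Write $\mathbf L=L\otimes I_n$, and let $P=QQ^T\otimes I_n$ be the orthogonal projection onto the vectors $\mathrm{col}(a_1,\dots,a_N)\in\mathbb R^{Nn}$ with $\sum_i a_i=0$. Then

$$\mathbf L=P\mathbf LP,\qquad a^T\mathbf La\ge\sigma|Pa|^2,\qquad |\mathbf La|\le\ell|Pa|. \tag{1}$$

**Lemma 1.** *If $a,b\in\mathbb R^{Nn}$ and $r=\max\{|Pa|,|Pb|\}$, then $a^T\mathbf Lb\ge\sigma r^2-\ell r|a-b|$.*

**Proof.** If $r=|Pa|$, apply (1) to $a^T\mathbf Lb=a^T\mathbf La-a^T\mathbf L(a-b)$. If $r=|Pb|$, apply it to $a^T\mathbf Lb=b^T\mathbf Lb+(a-b)^T\mathbf Lb$. □

For fixed $t_*\ge h>0$ and any $T>t_*$, write $\|\phi\|=\big(\int_{t_*}^T|\phi(t)|^2dt\big)^{1/2}$.

**Lemma 2.** *Let $y=\mathrm{col}(y_1,\dots,y_N)$ be continuous and piecewise $C^1$ on $[0,\infty)$, and let $\hat y$ be piecewise constant. Suppose that, for all $i$ and $t\ge t_*$, $\hat y_i(t)$ is a value taken by $y_i$ on $[t-h,t]$. Then*

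$$\|y-\hat y\|\le h\|\dot y\|+c,$$

*where $c$ does not depend on $T$.*

**Proof.** By the Cauchy–Schwarz inequality, $|y_i(t)-\hat y_i(t)|^2\le h\int_{t-h}^t|\dot y_i(s)|^2ds$. Sum over $i$ and integrate over $t\in[t_*,T]$. Each $s$ is counted for a set of times $t$ of length at most $h$, so

$$\|y-\hat y\|^2\le h^2\int_{t_*-h}^T|\dot y|^2=h^2\|\dot y\|^2+c^2,\qquad c^2=h^2\int_{t_*-h}^{t_*}|\dot y|^2.\qquad\square$$

### 2.2. Problem statement

Agent $i$ has a state $x_i\in\mathbb R^n$ and a differentiable cost $f_i:\mathbb R^n\to\mathbb R$.

**Assumption 2.** There are constants $m_i,\rho_i>0$ such that, for all $a,b\in\mathbb R^n$,

$$(a-b)^T(\nabla f_i(a)-\nabla f_i(b))\ge m_i|a-b|^2,\qquad |\nabla f_i(a)-\nabla f_i(b)|\le\rho_i|a-b|.$$

Put $\underline m=\min_i m_i$ and $\bar\rho=\max_i\rho_i$. The sum $\sum_if_i$ is strongly convex, so it has a unique minimizer $x^*$. The goal is $x_i(t)\to x^*$ for every $i$.

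Agent $i$ samples its state at times $0\le t_0^i<t_1^i<\cdots$, and sample number $q$ becomes available after a delay $\tau_q^i$. As in [8],

$$0<T_{\min}\le t_{q+1}^i-t_q^i\le T_{\max},\qquad 0\le\tau_q^i\le\tau<T_{\min}.$$

The latest available sample of agent $i$ is

$$\hat x_i(t)=x_i(t_q^i),\qquad t\in[t_q^i+\tau_q^i,\ t_{q+1}^i+\tau_{q+1}^i).$$

Before the first arrival, $\hat x_i$ may be any constant. The sampling is *synchronous* if $t_q^i$ and $\tau_q^i$ do not depend on $i$, and *asynchronous* in general.

With gains $k,\alpha,\gamma>0$, the algorithm is

$$\begin{aligned}
\dot x_i&=-k\sum_{j=1}^Na_{ij}(\hat x_i-\hat x_j)-w_i-\gamma\nabla f_i(x_i),\\
\dot w_i&=\alpha\sum_{j=1}^Na_{ij}(\hat x_i-\hat x_j),\qquad w_i(0)=0.
\end{aligned}\tag{2}$$

This is the closed loop of [8, Eq. (8)] in the synchronous case and of [8, Eq. (35)] in the asynchronous case. As in those equations, all agents use the same held value $\hat x_j$.

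Between arrivals, (2) is an ordinary differential equation with a globally Lipschitz right-hand side, and arrivals do not accumulate. Its solution therefore exists on $[0,\infty)$ and is continuous and piecewise $C^1$.

## 3. Main results

### 3.1. A common convergence condition

Set

$$h=T_{\max}+\tau,\qquad \beta=k-\alpha,\qquad \eta=h\beta\ell,\qquad t_*=h+\max_i(t_0^i+\tau_0^i).$$

For $t\ge t_*$, every held sample is at most $h$ old. Introduce the errors

$$y_i=x_i-x^*,\qquad \hat y_i=\hat x_i-x^*,\qquad z_i=w_i+\gamma\nabla f_i(x^*),\qquad g_i=\gamma\big(\nabla f_i(x_i)-\nabla f_i(x^*)\big).$$

Stack them into vectors $y,\hat y,z,g$, and put $v=z+g$. Then (2) becomes

$$\dot y=-k\mathbf L\hat y-v,\qquad \dot z=\alpha\mathbf L\hat y. \tag{3}$$

Weight balance keeps $\sum_iw_i$ equal to zero, and $\sum_i\nabla f_i(x^*)=0$. Hence $Pz=z$ at all times.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $k>\alpha$, and suppose that*

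$$\delta:=\gamma(2\underline m-\gamma\bar\rho^2)>0,\qquad \kappa:=2\beta\sigma-1-2\eta k\ell-\eta^2>0. \tag{4}$$

*Then, under synchronous or asynchronous sampling and for all initial states $x_i(0)$, the solution of (2) satisfies $x_i(t)\to x^*$ and $w_i(t)\to-\gamma\nabla f_i(x^*)$.*

**Proof.** Let

$$V=|y+z|^2+\frac\beta\alpha|z|^2,\qquad r=\max\{|Py|,|P\hat y|\}.$$

By (3), $\dot y+\dot z=-\beta\mathbf L\hat y-v$. Since $(y+z)-v=y-g$, polarization gives

$$\begin{aligned}
\dot V&=-2(y+z)^Tv-2\beta y^T\mathbf L\hat y\\
&=|y-g|^2-|y+z|^2-|v|^2-2\beta y^T\mathbf L\hat y.
\end{aligned}\tag{5}$$

Assumption 2 gives $|y-g|^2=|y|^2-2y^Tg+|g|^2\le(1-\delta)|y|^2$. Since $(I-P)z=0$, we also have $|y+z|^2\ge|(I-P)y|^2\ge|y|^2-r^2$. Applying Lemma 1 to the last term of (5), we obtain

$$\dot V+\delta|y|^2+|v|^2+(2\beta\sigma-1)r^2\le2\beta\ell\,r\,|y-\hat y|. \tag{6}$$

By (1) and (3), $|\dot y|\le k\ell r+|v|$. Lemma 2 therefore yields

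$$\|y-\hat y\|\le hk\ell\|r\|+h\|v\|+c. \tag{7}$$

Integrate (6) over $[t_*,T]$, and bound the right-hand side by the Cauchy–Schwarz inequality and (7). It is at most $2\eta k\ell\|r\|^2+2\eta\|r\|\|v\|+2\beta\ell c\|r\|$. Completing the square gives

$$V(T)+\delta\|y\|^2+\big(\|v\|-\eta\|r\|\big)^2+\kappa\|r\|^2\le V(t_*)+2\beta\ell c\|r\|. \tag{8}$$

Every term on the left is nonnegative and $\kappa>0$, so $\|r\|$ is bounded independently of $T$. By (8), so are $\|y\|$ and $\|v\|$. Hence $y$, $z=v-g$ and, by (3), $\dot y$ and $\dot z$ are square integrable on $[t_*,\infty)$. The function $|y|^2+|z|^2$ is thus integrable and has an integrable derivative, so it tends to zero. □

**Remark 1.** Under the hypotheses of Theorem 1 the convergence is exponential, although this is not needed below. Since $z=v-g$, we have $V\le M(|y|^2+|v|^2)$ for some constant $M$. Repeat the proof with $e^{2\nu t}V$ in place of $V$ and with the weight $e^{2\nu t}$ in the integral defining $\|\cdot\|$. Lemma 2 then holds with $he^{\nu h}$ in place of $h$, and (6) acquires the error term $2\nu M(|y|^2+|v|^2)$. The quadratic form in $(\|y\|,\|v\|,\|r\|)$ on the left of (8) is positive definite at $\nu=0$, hence also for small $\nu>0$. For such $\nu$, the quantity $e^{2\nu T}V(T)$ is bounded.

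### 3.2. Synchronous and asynchronous sampling

The conditions of [8] involve a free constant $\mu>0$, denoted there by $m$, and the eigenvalue

$$\lambda=\lambda_{\min}(R),\qquad R=\begin{pmatrix}\beta(H+H^T)&I_{N-1}\\ I_{N-1}&2I_{N-1}\end{pmatrix}.$$

In [8] the matrix $R$ carries a Kronecker factor equal to the identity, which does not affect $\lambda$. For synchronous sampling, conditions (16)–(18) of [8] read

$$\underline m>(3\mu+1)\gamma\bar\rho^2,\qquad \lambda>\tfrac12+6\mu\big[(\alpha^2+k^2)\ell^2+1\big],\qquad h^2\ell^2\big[\beta^2+3\mu(\alpha^2+k^2)\big]<\mu. \tag{9}$$

For asynchronous sampling, conditions (39)–(41) of [8] read

$$\underline m>(4\mu+1)\gamma\bar\rho^2,\qquad \lambda>\tfrac12+6\mu\big[2k^2\ell^2+1\big],\qquad h^2\ell^2\big[\beta^2+6\mu k^2\big]<\mu. \tag{10}$$

The next statement contains Theorems 1 and 2 of [8].

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that (9) or (10) holds for some $\mu>0$. Then $x_i(t)\to x^*$ for every $i$ and all initial states, under synchronous or asynchronous sampling.*

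**Proof.** Either set of conditions gives $\delta>0$ and $\eta^2<\mu$, and therefore

$$\lambda>\tfrac12+6\eta^2(k^2\ell^2+1).$$

Let $u$ be a unit eigenvector of $H+H^T$ for the eigenvalue $2\sigma$. Evaluating the quadratic form of $R$ at $\mathrm{col}(3u,-2u)$ gives $18\beta\sigma-4\ge13\lambda>9\lambda+2$. Thus $2\beta\sigma>\lambda+\frac23$. In particular $k>\alpha$, and

$$\kappa>\tfrac16+6\eta^2(k^2\ell^2+1)-2\eta k\ell-\eta^2=\tfrac16(1-6\eta k\ell)^2+5\eta^2\ge0.$$

Theorem 1 applies. □

**Remark 2.** The stronger conditions (10) are not needed for asynchronous sampling, since the synchronous conditions (9) already suffice.

## 4. Example

Take the directed cycle on four nodes with unit weights, and the costs $f_i(x)=\frac12|x-b_i|^2$ with arbitrary $b_i\in\mathbb R^n$. Then $\underline m=\bar\rho=1$. The Laplacian is normal with nonzero eigenvalues $1\pm\mathrm i$ and $2$, so $\sigma=1$ and $\ell=2$.

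Choose $k=3$ and $\alpha=1$. Then $\eta=4h$ and $\kappa=3-48h-16h^2$. Theorem 1 gives convergence whenever $0<\gamma<2$ and $h\le0.061$.

For the same data, $\lambda=3-\sqrt2$. Conditions (9) force $\mu<(\frac52-\sqrt2)/246<0.0045$, and conditions (10) force $\mu<(\frac52-\sqrt2)/438<0.0025$. Both require $\gamma<1$ and $4h<\sqrt\mu$. Hence (9) can hold only if $h<0.017$, and (10) only if $h<0.0125$. The hypotheses of Theorem 1 are therefore strictly weaker than either set of conditions.

## 5. Conclusion

For strongly convex costs with globally Lipschitz gradients on a strongly connected, weight-balanced digraph, algorithm (2) converges to the minimizer when $k>\alpha$ and (4) holds. The proof passes from the identity (5) to the integral inequality (8), and uses only the fact that the held samples are at most $T_{\max}+\tau$ old. Both theorems of Yan, Yu and Xia follow by testing their matrix on one vector. The conditions are sufficient, and we do not claim that they are necessary.
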